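\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{running}[1]{\par\medskip\noindent\textit{#1}.\enskip}{\par\medskip}

\newcommand{\U}{\mathscr{U}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\KR}{K_{\mathrm{R}}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\Mat}{\mathrm{Mat}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title[Invariant AGM revision and maximum likelihood updating]{Invariant AGM revision of open Accept-Desirability models and maximum likelihood updating}
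\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conditioning Accept-Desirability models violates two of the AGM postulates for belief revision.
We ask how much of the original model a revision rule can retain if it satisfies the postulates and is invariant under refinements of the system.
We consider finite classical and finite-dimensional quantum systems, with subsets and subspaces as events, and rules that map open models (those generated by accept statements) to open models.
Our answers concern the revised lower previsions.
On events of positive upper probability, such a rule is never more informative than maximum likelihood updating, and coincides with it as soon as it keeps a fair coin fair.
On events of upper probability zero, it must discard all conditional odds.
Classically, the rules that keep a fair coin fair form a one-parameter family.
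Exactly one of them extends to quantum systems, and it's the most informative invariant AGM rule that covers both kinds of system.
\end{abstract}

\maketitle

\section{Introduction}
The postulates of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{agm} were designed for sets of propositions.
Moral and Wilson \cite{moralwilson} related them to the revision of sets of gambles, and De Cooman \cite{decooman} carried them over to abstract belief models.
Recently, Coussement, De Cooman and De Vos \cite{ccv} studied them for Accept-Desirability (AD) models \cite{qch}, in a setting that covers both classical and quantum probability.
Their conditioning rule generalises those of Bayes and L\"uders, but violates the fourth and eighth postulates.
They link this failure to dilation, and end with a choice between giving up these two postulates and giving up conditioning as a method of revision.

To make that choice, one needs to know what keeping the postulates would commit one to.
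So, how much of a model can a rule retain if it satisfies all of them?
In propositional logic, the postulates leave a great deal of freedom.
We'll show that for AD-models they have a sharp upper limit, provided that revision doesn't depend on how finely the system is described.

Sections~\ref{sec:models} and~\ref{sec:rules} fix the setting.
Systems are finite or finite-dimensional, events are subsets or subspaces, and the models before and after revision are \emph{open}, meaning that they're generated by accept statements.
We compare rules through the lower previsions they produce.
We call a rule \emph{invariant} if, at that level, it commutes with marginalisation.

In Section~\ref{sec:positive}, we deal with events of positive upper probability.
We prove that an invariant rule that satisfies the seventh postulate is at most as informative as \emph{maximum likelihood updating}, which conditions only those states that give the observed event the highest probability.
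We also prove that an invariant rule that satisfies the eighth postulate, and keeps a fair coin fair, must be maximum likelihood updating.
This updating method is well known \cite{dempster,gs}, but as far as we know both characterisations are new, even in the classical case.
We compare them with earlier ones in Section~\ref{sec:literature}.

Section~\ref{sec:null} is about events of upper probability zero.
An AD-model can hold precise odds conditional on such an event, but invariance and the eighth postulate force a rule to forget them.
Classically, all that can survive is the list of outcomes that had been ruled out, with a degree of trust fixed by a single constant.
If the rule also covers quantum systems, then this list is lost as well.

We combine these results into a classification in Section~\ref{sec:classification}, where we also examine the role of each assumption and return to dilation.
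Section~\ref{sec:quantum} derives maximum likelihood updating for rules that are defined on quantum systems only and extend L\"uders' rule.
Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

\section{Open models and events}\label{sec:models}

\subsection{Options, events and states}
An agent, You, is uncertain about a \emph{system}, which is a $*$-algebra of one of the two kinds below.
Its Hermitian elements are Your \emph{options}.
They form a real linear space $\U$, with unit $1$ and cone of positive semidefinite options $\U_{\geq0}$.
The \emph{events} are the projections $e=e^2\in\U$.
Calling off an option $u$ outside $e$ results in $eue$, and learning that $e$ has occurred makes You indifferent to the options in
\[
I_e\coloneqq\{u\in\U\colon eue=0\}.
\]
A \emph{state} is a positive linear functional $\rho$ with $\rho(1)=1$.
We write $\Sigma_e$ for the set of states with $\rho(e)=1$.
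These are the states that vanish on $I_e$, so $\rho(u)=\rho(eue)$ for $\rho\in\Sigma_e$.

\begin{running}{Classical probability}
A \emph{classical system} is an algebra $\complexes^X$, with $X$ a finite non-empty set.
Options are gambles on $X$, and states are probabilities.
We identify a subset $E\subseteq X$ with the event $\ind_E$, its indicator, and write $\delta_x$ for the point mass at $x$.
\end{running}

\begin{running}{Quantum probability}
A \emph{quantum system} is an algebra $\Mat_n$ of complex $n\times n$ matrices.
Options are measurements, states correspond to density operators, and events correspond to subspaces.\footnote{In \cite{ccv}, a family of mutually orthogonal subspaces also counts as an event. We leave such families out, because their conjunction needn't exist. For a qubit, the kernels associated with two mutually unbiased bases sum to the space of traceless measurements, which isn't the kernel associated with any such family.}
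\end{running}

Let $e\sqcap f$ be the largest event below both $e$ and $f$.
For the trace inner product, $I_e$ is the orthogonal complement of $e\U e$, and therefore $I_e+I_f=I_{e\sqcap f}$.

\subsection{Open AD-models}
An \emph{AD-model} \cite{qch,ccv} consists of a convex cone of acceptable options that includes $\U_{\geq0}$, and a convex subcone of desirable options.
The latter contains all positive definite options but not $0$, and is closed under adding acceptable options.

\begin{definition}
An AD-model is \emph{open} if its desirable options are the interior points of its cone of acceptable options.
\end{definition}

The open AD-models are the natural extensions of consistent assessments made up of accept statements only.
They include the propositional models, the full previsional models and both counterexamples in \cite{ccv}.
We identify an open AD-model with its cone of acceptable options.
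So from now on, a \emph{model} is a convex cone $M$ with $\U_{\geq0}\subseteq M\neq\U$, and $\U$ itself represents contradiction.
The cone $M$ may contain any part of its boundary that's compatible with convexity, and this is how it stores beliefs conditional on events of probability zero.

The \emph{credal set} $K(M)$ consists of the states that are non-negative on $M$.
For a non-empty compact convex set $L$ of states, let
\[
O(L)\coloneqq\{u\in\U\colon\rho(u)>0\text{ for all }\rho\in L\}.
\]
By the separation theorem, $K(M)$ is non-empty, compact and convex, $\Int M=O(K(M))$, and any model between $O(L)$ and its closure has credal set $L$.
Moreover, $K(M)$ and the \emph{lower prevision}
\[
\underline{P}_M(u)\coloneqq\sup\{\alpha\in\reals\colon u-\alpha1\in M\}=\min_{\rho\in K(M)}\rho(u)
\]
determine each other.
The upper prevision $\overline{P}_M$ is the corresponding maximum.
An event $e$ has \emph{precise} probability if $\underline{P}_M(e)=\overline{P}_M(e)$, and is \emph{null} if $\overline{P}_M(e)=0$.

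The \emph{expansion} of $M$ with $e$ is the cone $M+I_e$ \cite[Section~6]{ccv}.
We call $M$ and $e$ \emph{consistent} if $M+I_e\neq\U$.
Since
\begin{equation}\label{eq:expansion}
K(M+I_e)=K(M)\cap\Sigma_e,
\end{equation}
this happens if and only if $\overline{P}_M(e)=1$.

\section{Revision rules}\label{sec:rules}

\subsection{The AGM postulates}
A \emph{rule} $\R$ on a class of systems assigns a model $\R(M|e)\supseteq I_e$ to every model $M$ and event $e\neq0$ of every system in the class.
We let $\R(M|0)\coloneqq\U$.
Until Section~\ref{sec:quantum}, the class consists either of the classical systems, or of \emph{all systems}, classical and quantum.

Of the postulates BR1--BR8 in \cite{ccv}, closure (BR1), success (BR2) and consistency (BR5) are built into this definition.
As in \cite{ccv}, BR6 needs no separate attention because the input is an event.
The other four require that, for all models $M$ and events $e$ and $f$:
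\begin{enumerate}[leftmargin=3.2em]
\item[BR3.] $\R(M|e)\subseteq M+I_e$;\hfill[Inclusion]
\item[BR4.] $M+I_e\subseteq\R(M|e)$ if $M+I_e\neq\U$;\hfill[Vacuity]
\item[BR7.] $\R(M|e\sqcap f)\subseteq\R(M|e)+I_f$;\hfill[Superexpansion]
\item[BR8.] $\R(M|e)+I_f\subseteq\R(M|e\sqcap f)$ if $\R(M|e)+I_f\neq\U$.\hfill[Subexpansion]
\end{enumerate}
An \emph{AGM rule} is a rule that satisfies all four.

We write $\KR(M|e)\coloneqq K(\R(M|e))\subseteq\Sigma_e$.
Two rules are \emph{equivalent} if they always produce the same credal sets, and so the same lower previsions.
By \eqref{eq:expansion}, for events $0\neq f\leq e$, BR7 implies that
\begin{equation}\label{eq:seven}
\KR(M|e)\cap\Sigma_f\subseteq\KR(M|f),
\end{equation}
and BR8 implies that
\begin{equation}\label{eq:eight}
\KR(M|e)\cap\Sigma_f\neq\emptyset\ \Rightarrow\ \KR(M|f)\subseteq\KR(M|e)\cap\Sigma_f.
\end{equation}

\subsection{Invariance and fair coins}
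A \emph{refinement} is an injective unital $*$-homomorphism $\phi$ from one system into another.
It translates the options of a coarse description into those of a finer one.
The \emph{marginal} of a model $M'$ for the finer system is the model $\phi^{-1}(M')$.
Its lower prevision is $\underline{P}_{M'}\circ\phi$, so its credal set is $K(M')\circ\phi\coloneqq\{\rho\circ\phi\colon\rho\in K(M')\}$.

\begin{running}{Classical probability \upshape(continued)}
A refinement between classical systems has the form $g\mapsto g\circ\pi$ for a surjection $\pi\colon Y\to X$.
It splits and relabels outcomes.
The marginal of a probability $q$ on $Y$ is its image $\pi_*q$.
\end{running}

\begin{running}{Quantum probability \upshape(continued)}
A refinement between quantum systems has the form $u\mapsto v(u\otimes1)v^*$ with $v$ unitary, so it presents the first system as a subsystem of the second.
A refinement from a classical system into a quantum one presents the first as the outcome space of a projective measurement.
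\end{running}

We call a rule \emph{invariant} if, for all refinements $\phi$ between systems in its class, all models $M'$ and all events $e\neq0$:
\begin{enumerate}[leftmargin=3.2em]
\item[RI.] $\KR(\phi^{-1}(M')|e)=\KR(M'|\phi(e))\circ\phi$.\hfill[Refinement Invariance]
\end{enumerate}
In words, if an event and an option can both be expressed in the coarse description, then Your revised price for the option is the same in either description.

Some of our results also use the following requirement on classical systems:
\begin{enumerate}[leftmargin=3.2em]
\item[FC.] if $A$ has precise probability $t>0$ and $B\subseteq A$ has precise probability $t/2$, then $q(B)=1/2$ for all $q\in\KR(M|A)$.\hfill[Fair Coin]
\end{enumerate}
An invariant rule satisfies FC whenever it agrees with Bayes' Rule on models whose credal set is a singleton, as can be seen by marginalising to the partition generated by $A$ and $B$.

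The conditioning rule of \cite{ccv} is a rule in our sense.
It returns the cone $\{u\colon eue\in M\}$ if $-e\notin M$, and $\U_{\geq0}+I_e$ otherwise.
This description shows that it satisfies RI and FC.
It also satisfies BR3 and BR7, but neither BR4 nor BR8 \cite[Section~6]{ccv}.

\subsection{Invariant rules and the literature}\label{sec:literature}
Invariance goes back to Hughes and Van Fraassen \cite{hvf,vf}, who used it to derive Bayes' Rule when both prior and posterior are single probabilities.
We borrow their technique of splitting outcomes into equally likely parts and appealing to symmetry.
Grove and Halpern \cite{gh} stated classical RI for sets of probabilities, and found that it leaves room for many rules, maximum likelihood updating among them.
They singled out element-wise conditioning by adding several postulates, which require amongst other things that updates commute and act on each probability separately, and they called for a closer study of the alternatives.
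We assume neither commutation nor element-wise action.

Maximum likelihood updating extends Dempster's rule of conditioning \cite{dempster}, and the view that the latter expresses revision has been defended by Dubois and Prade \cite{dp}.
Gilboa and Schmeidler \cite{gs} axiomatised maximum likelihood updating for convex capacities, and Cheng \cite{cheng} did so for general classical credal sets, on events of positive lower probability.
Their axioms relate the posterior value of every act to the prior value of an act that has a very good consequence outside the event.
We don't assume any such relation: Theorem~\ref{thm:unique} prescribes a posterior value only for a fair coin, and Theorem~\ref{thm:ceiling} prescribes none.

There are many derivations of L\"uders' rule for a single quantum state; see the survey by Fiorentino and Weigert \cite[Appendix~A]{fw}.
For a set of states there's the additional problem of which states to keep, and that is what the AGM postulates will decide.

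\section{Events of positive upper probability}\label{sec:positive}
When $t\coloneqq\overline{P}_M(e)>0$, the \emph{maximum likelihood update} of $M$ on $e$ is the compact convex set
\[
\ML(M|e)\coloneqq\Bigl\{\frac{\rho(e\,\cdot\,e)}{t}\colon\rho\in K(M)\text{ and }\rho(e)=t\Bigr\}.
\]
If $t=1$, this is the credal set of the expansion.
If $t<1$, then $M$ and $e$ are inconsistent, and BR3 and BR4 impose nothing.
Our first result says that, even then, none of these states may be dropped.

\begin{theorem}\label{thm:ceiling}
Let $\R$ be an invariant rule on the classical systems or on all systems, and let $\overline{P}_M(e)>0$.
If $e$ has precise probability, or if $\R$ satisfies \textup{BR7}, then $\ML(M|e)\subseteq\KR(M|e)$.
\end{theorem}

For a single classical probability, the first case is close to \cite[Proposition~4.3]{gh}.
The next result determines the revised credal set completely, and uses none of BR3, BR4 and BR7.

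\begin{theorem}\label{thm:unique}
Let $\R$ be an invariant rule on the classical systems or on all systems.
If it satisfies \textup{BR8} and \textup{FC}, then $\KR(M|e)=\ML(M|e)$ whenever $\overline{P}_M(e)>0$.
\end{theorem}

None of the assumptions mentions likelihood, so let's explain how it enters.
In a suitable refinement, an event $E$ of upper probability $t$ can be padded to a larger event $A$ of \emph{precise} probability $t$: each probability in the credal set puts on $A\setminus E$ exactly the mass it lacks on $E$.
For an event of precise probability, RI and FC turn out to force element-wise conditioning.
After that conditioning, the probabilities that are certain of $E$ are the ones that needed no padding.
These are the maximum likelihood ones, and BR8 excludes all others.

\begin{running}{Classical probability \upshape(continued)}
Let $X=\{1,2,3\}$, $E=\{1,2\}$ and
\begin{equation}\label{eq:example}
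K(M)=\conv\{(\tfrac12,0,\tfrac12),(0,\tfrac13,\tfrac23)\}.
\end{equation}
Conditioning yields the vacuous credal set $\Sigma_E$, whereas any rule as in Theorem~\ref{thm:unique} yields $\{\delta_1\}$.
\end{running}

\begin{running}{Quantum probability \upshape(continued)}
For a singleton credal set, Theorem~\ref{thm:unique} gives L\"uders' rule.
At the other extreme, suppose You only know that the state lies in the range of a projection $d$, so $K(M)=\Sigma_d$, and that $ed\neq0$.
Then $\ML(M|e)=\Sigma_{d'}$, where $d'$ projects onto the eigenspace of the largest eigenvalue of $ede$.
You're led to keep only those directions in the observed subspace that make the smallest angle with the subspace You believed in.
\end{running}

\section{Null events}\label{sec:null}
The credal set $K(M)$ says nothing about what to believe given a null event, but the cone $M$ may say a great deal.
How much of that can be used?

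Let $E$ be a non-empty null event in a classical system.
Say that $M$ \emph{rules out} an outcome $x$ if $-\ind_{\{x\}}\in M$.
This is how \cite[Section~7]{ccv} expresses propositional belief, and it's stronger than giving $x$ probability zero.
Let $N(M,E)$ be the set of outcomes in $E$ that $M$ doesn't rule out, or $E$ itself if there are none.
For $c\in[0,1]$, define
\begin{equation}\label{eq:contamination}
\Gamma_c(M|E)\coloneqq\{q\in\Sigma_E\colon q(E\setminus N(M,E))\leq c\}.
\end{equation}

\begin{theorem}\label{thm:null}
Let $\R$ be an invariant rule on the classical systems that satisfies \textup{BR8}.
Then there's a unique $c\in[0,1]$ such that $\KR(M|E)=\Gamma_c(M|E)$ for all classical models $M$ and all non-empty null events $E$.
\end{theorem}

So the revised credal set depends only on which outcomes You had ruled out.
The constant $c$ measures how far You now doubt that judgement, and it's the same for all systems, models and null events.

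\begin{running}{Classical probability \upshape(continued)}
Consider the full conditional probability on $\{1,2,3\}$ that gives outcome $1$ probability one, and is uniform conditional on $\{2,3\}$.
Its full previsional model \cite[Section~8]{ccv} is
\[
M=\{g\colon g(1)>0\}\cup\{g\colon g(1)=0\text{ and }g(2)+g(3)>0\}\cup\{0\}.
\]
No outcome is ruled out, so revising with $\{2,3\}$ gives the vacuous credal set $\Sigma_{\{2,3\}}$, whatever the value of $c$.
Hence, \emph{no invariant rule that satisfies \textup{BR8} agrees with all full conditional probabilities}.\footnote{This model also shows that, contrary to the final proposition of \cite[Section~8]{ccv}, conditioning can violate BR4 on a full previsional model. The event $\{1,2\}$ is consistent with $M$, and $(0,-1,2)$ belongs to $M$, but its called-off version $(0,-1,0)$ doesn't. The two credal sets do agree in this example. We don't use that proposition.}
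\end{running}

Quantum events can be rotated continuously into one another, and the distinction between being ruled out and merely being null isn't stable under such rotations.
This removes the free constant.

\begin{theorem}\label{thm:quantumnull}
Let $\R$ be an invariant rule on all systems that satisfies \textup{BR8}.
Then $\KR(M|e)=\Sigma_e$ for every model $M$, classical or quantum, and every null event $e\neq0$.
\end{theorem}

\section{The invariant AGM rules}\label{sec:classification}

\subsection{The classification}
It remains to check that the credal sets we've found can be realised by rules that satisfy the postulates as inclusions between cones.
Suppose that a non-empty compact convex set $T(M|e)\subseteq\Sigma_e$ is given for every model $M$ and every event $e\neq0$ that is inconsistent with it.
Call $T$ \emph{nested} if, for all such $M$ and $e$, and all events $0\neq f\leq e$,
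\[
T(M|e)\cap\Sigma_f\neq\emptyset\ \Rightarrow\ T(M|f)=T(M|e)\cap\Sigma_f.
\]

\begin{proposition}\label{prop:construction}
If $T$ is nested, then
\[
\R(M|e)\coloneqq
\begin{cases}
M+I_e&\text{if }M+I_e\neq\U\\
(\U_{\geq0}+I_e)\cup O(T(M|e))&\text{otherwise}
\end{cases}
\qquad(e\neq0)
\]
defines an AGM rule, with $\KR(M|e)=T(M|e)$ in the second case.
\end{proposition}

Let $\R_c$ be the rule on the classical systems that results from taking $T=\ML$ on events of positive upper probability and $T=\Gamma_c$ on null events.
Since $\Gamma_1(M|E)=\Sigma_E$, we can define $\R_1$ on all systems, by taking $T(M|e)=\Sigma_e$ on null events.

\begin{theorem}\label{thm:classification}\leavevmode
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item On the classical systems, every $\R_c$ is an invariant AGM rule that satisfies \textup{FC}.
Any invariant rule on these systems that satisfies \textup{BR8} and \textup{FC} is equivalent to exactly one $\R_c$.
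\item On all systems, $\R_1$ is an invariant AGM rule that satisfies \textup{FC}.
Any invariant rule on all systems that satisfies \textup{BR8} and \textup{FC} is equivalent to $\R_1$.
\item If $\R$ is an invariant rule on all systems that satisfies \textup{BR7} and \textup{BR8}, then
\[
\underline{P}_{\R(M|e)}(u)\leq\underline{P}_{\R_1(M|e)}(u)
\quad\text{for all models $M$, events $e\neq0$ and options $u$.}
\]
\end{enumerate}
\end{theorem}

Statement (iii) doesn't assume FC.
It shows that there's a most informative invariant AGM rule on all systems, so asking for that rule is enough to arrive at Bayes' Rule, L\"uders' rule and maximum likelihood selection.

\subsection{About the assumptions}
The conditioning rule of \cite{ccv} shows, through example \eqref{eq:example}, that Theorem~\ref{thm:unique} fails without BR8.
Taking $T(M|e)=\Sigma_e$ throughout in Proposition~\ref{prop:construction} gives full meet revision, an invariant AGM rule that shows that the theorem fails without FC.

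To see that invariance is needed, fix a strictly positive gamble $w$ for each classical system.
For non-null $E$, let $T(M|E)$ consist of the conditionals of those $p\in K(M)$ that maximise $p(E)/p(w)$, and let $T(M|E)=\Sigma_E$ otherwise.
This $T$ is nested for the same reason that $\ML$ is, and it yields an AGM rule that satisfies FC.
With $w=(3,1,1)$, it turns \eqref{eq:example} into $\{\delta_2\}$.

Finally, openness of the revised models is what gives BR7 and BR8 their force.
In the second case of Proposition~\ref{prop:construction}, suppose we also declared every $u$ with $0\neq eue\geq0$ desirable.
Then $1-f\in I_f$ would be desirable unless $e\leq f$.
The revised AD-model would be inconsistent with every event that $e$ doesn't imply, so BR7 and BR8 would hold for any $T$ at all.

\subsection{Dilation and sure loss}
The postulates don't exclude dilation \cite{sw}.
Take two fair coins whose dependence is completely unknown.
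Either outcome of the second coin has precise probability $1/2$.
By Theorem~\ref{thm:ceiling}, \emph{every} invariant rule, including the AGM rule $\R_1$, widens the probability of heads for the first coin from $1/2$ to $[0,1]$, whichever way the second one lands.

The postulates can, on the other hand, lead to sure loss, a known hazard of Dempster's rule \cite{gm}.
Let $K(M)=\conv\{(\frac23,0,0,\frac13),(0,\frac13,\frac23,0)\}$, so $B=\{1,3\}$ has precise probability $2/3$.
Any rule as in Theorem~\ref{thm:unique} gives $B$ probability one after observing $\{1,2\}$, and also after observing $\{3,4\}$.
You would sell $\ind_B$ for $3/4$ now, knowing that You'll be prepared to buy it back for $9/10$ afterwards.

\section{Special case: quantum systems on their own}\label{sec:quantum}
So far, we've reached quantum systems through the classical outcome spaces of their measurements.
One might accept invariance under changing the basis and passing to a subsystem, but refuse to connect a quantum rule with a classical one.
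For non-null events, this weaker invariance suffices, once L\"uders' rule takes the place of FC.

\begin{theorem}\label{thm:subsystems}
Let $\R$ be a rule on the quantum systems only, which satisfies \textup{BR8}, and \textup{RI} for refinements between quantum systems.
Assume that $\KR(M|e)=\{\rho(e\,\cdot\,e)/\rho(e)\}$ whenever $K(M)=\{\rho\}$ and $\rho(e)>0$.
Then $\KR(M|e)=\ML(M|e)$ whenever $\overline{P}_M(e)>0$.
\end{theorem}

Theorem~\ref{thm:quantumnull} doesn't carry over to this setting.
Refinements between quantum systems preserve the normalised trace, so on null events we may also use the nested choice $T(M|e)=\{\Tr(e\,\cdot\,)/\Tr e\}$.

\section{Conclusion}\label{sec:conclusion}
For open AD-models on finite classical and finite-dimensional quantum systems, we can now spell out the choice raised in \cite{ccv}.
If You want one invariant rule for both kinds of system, and want it to keep a fair coin fair, then accepting BR8 fixes all Your revised lower previsions.
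You must keep only the states of maximum likelihood, and become vacuous on any null event You observe.

In return, You get the most informative invariant rule on these systems that satisfies all AGM postulates.
But You still face dilation, You lose Your odds conditional on null events, and You're exposed to sure loss over time.
Anyone who finds these consequences unacceptable, and who wants to keep openness, invariance and fair coins, has to give up BR8.

We haven't described all invariant AGM rules that violate FC, nor determined which options on the boundary of a revised cone are acceptable.
Extending the results to the abstract option spaces of \cite{ccv} would first require a suitable notion of refinement for them.

\appendix
\section{Proofs}
We write $[n]\coloneqq\{1,\dots,n\}$.
We'll often merge the complement of the observed event into a single outcome $*$.
If that complement is empty, then $*$ and all terms involving it are to be omitted.

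We'll also use the following \emph{averaging argument}.
Let $\R$ be invariant, and let a group of permutations of $X$ preserve both $M$ and $E$.
By RI, the group preserves the convex set $\KR(M|E)$, which therefore contains the group average of each of its elements.

\subsection{For Section~\ref{sec:positive}}
The first lemma reduces quantum statements to classical ones.

\begin{lemma}\label{lem:reduction}
Let $\R$ be an invariant rule on all systems.
For any quantum model $M$, event $e\neq0$ and option $u$, there are a classical model $M_0$, an event $E$ with the same lower and upper probability as $e$, and a gamble $g$, with the following property.
The minima of $\rho(u)$ over $\KR(M|e)$, $\Sigma_e$ and (if defined) $\ML(M|e)$ equal those of $q(g)$ over $\KR(M_0|E)$, $\Sigma_E$ and $\ML(M_0|E)$, respectively.
\end{lemma}

\begin{proof}
The options $1$, $e$ and $eue$ commute.
The algebra they generate is therefore the image of a refinement $\phi$ from a classical system, with $\phi(\ind_E)=e$ and $\phi(g)=eue$ for some $E$ and $g$.
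Let $M_0\coloneqq\phi^{-1}(M)$, so $K(M_0)=K(M)\circ\phi$.
Composition with $\phi$ maps each of the three quantum sets onto its classical counterpart, by RI for the first and by definition for the other two.
Finally, $\rho(u)=\rho(eue)=(\rho\circ\phi)(g)$ for all $\rho\in\Sigma_e$.
\end{proof}

Inclusions between compact convex sets are equivalent to inequalities between such minima.
It's therefore enough to prove Theorems~\ref{thm:ceiling} and~\ref{thm:unique} for classical systems, and we consider only those in the rest of this subsection.
We begin with two ways of refining a model without changing its marginal, not even on the boundary.

\begin{lemma}\label{lem:lift}
Let $\pi\colon Y\to X$ be a surjection, $M$ a model on $X$, and $L$ a compact convex set of probabilities on $Y$ with $\pi_*L=K(M)$.
Then
\[
M^L\coloneqq\{h\colon h\geq m\circ\pi\text{ for some }m\in M\}\cup O(L)
\]
is a model on $Y$ with credal set $L$ and marginal $M$.
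\end{lemma}

\begin{proof}
The first set in the union is a convex cone that contains all non-negative gambles, and every element of $L$ is non-negative on it.
So $M^L$ is a convex cone between $O(L)$ and its closure, and hence a model with credal set $L$.
If $g\circ\pi\in M^L$, then either $g\geq m$ for some $m\in M$, or $g\in O(K(M))=\Int M$.
In both cases $g\in M$.
Conversely, $g\circ\pi\in M^L$ for all $g\in M$.
\end{proof}

\begin{lemma}\label{lem:padding}
Let $M$ be a model on $X$, and let $t\coloneqq\overline{P}_M(E)>0$.
Then there are a surjection $\pi\colon Y\to X$, a model $M'$ on $Y$ with marginal $M$, and an event $A\supseteq E'\coloneqq\pi^{-1}(E)$ of precise probability $t$, such that
\[
\pi_*\bigl(\ML(M'|A)\cap\Sigma_{E'}\bigr)=\ML(M|E).
\]
\end{lemma}

\begin{proof}
Let $Y\coloneqq X\times\{0,1\}$, with $\pi$ the projection, and let
\[
A\coloneqq(E\times\{0\})\cup(X\times\{1\})
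\quad\text{and}\quad
L\coloneqq\{q\colon\pi_*q\in K(M)\text{ and }q(A)=t\}.
\]
For $p\in K(M)$, the products $p\otimes\delta_0$ and $p\otimes\delta_1$ give $A$ the probabilities $p(E)\leq t$ and $1\geq t$, so some mixture of them lies in $L$.
Hence $\pi_*L=K(M)$, and we can take $M'\coloneqq M^L$.
For $q\in L$, we have $q(\cdot|A)\in\Sigma_{E'}$ if and only if $(\pi_*q)(E)=t$, and in that case $\pi_*(q(\cdot|A))=(\pi_*q)(\cdot|E)$.
\end{proof}

\begin{lemma}\label{lem:ignorance}
Let $\R$ be invariant.
Suppose a model $W_J$ on $J\cup\{*\}$ is given for each finite non-empty set $J$, in such a way that $W_J$ is the marginal of $W_{J'}$ along every surjection $J'\to J$, extended by $*\mapsto*$.
Then $\KR(W_J|J)=\Sigma_J$.
\end{lemma}

\begin{proof}
All permutations of $J'$ preserve $W_{J'}$.
By averaging, $\KR(W_{J'}|J')$ contains the uniform probability on $J'$.
Any probability on $J$ with positive rational masses is the image of a uniform one under a surjection, and so belongs to $\KR(W_J|J)$ by RI.
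These probabilities are dense in $\Sigma_J$, and $\KR(W_J|J)$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
First, let $A\subseteq X$ have precise probability $t>0$.
Fix $p\in K(M)$ and let $r\coloneqq p(\cdot|A)$.
We must show that $r\in\KR(M|A)$.
Observe that Lemma~\ref{lem:ignorance} applies to the models
\[
W_J\coloneqq\bigl\{g\colon(\textstyle\min_Jg)\,\ind_A+g(*)\,\ind_{X\setminus A}\in M\bigr\}.
\]

Fix $n\geq2$.
We construct a probability $\kappa$ on $A\times[n]$ whose marginals are $r$ and the uniform probability.
Let $\kappa(x,1)\coloneqq r(x)/n$.
Cut the interval $[\frac1n,1]$ into consecutive intervals of lengths $(1-\frac1n)r(x)$, one for each $x\in A$.
For $j\geq2$, let $\kappa(x,j)$ be the length of the overlap between the interval for $x$ and $[\frac{j-1}n,\frac jn]$.
Let $S\coloneqq(A\times\{1\})\cup\supp\kappa$, and call $S\cap(A\times\{j\})$ its $j$-th column.
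Every column contains a point $(x,j)$ with $r(x)>0$, and at most $|A|$ columns contain more than one point.

Let $Y$ be the disjoint union of $X$ and $S$.
Let $\pi\colon Y\to X$ be the identity on $X$ and the first projection on $S$.
Let $\tilde p$ equal $p$ on $X\setminus A$, zero on $A$, and $t\kappa$ on $S$.
Viewing the elements of $K(M)$ as probabilities on $Y$, put $L\coloneqq\conv(K(M)\cup\{\tilde p\})$.
Then $\pi_*L=K(M)$.
Finally, with $J\coloneqq\{0,1,\dots,n\}$, let $\zeta\colon Y\to J\cup\{*\}$ send $A$ to $0$, the $j$-th column to $j$, and $X\setminus A$ to $*$.

We claim that the marginal of $M^L$ along $\zeta$ is
\begin{equation}\label{eq:symmetric}
Q\coloneqq W_J\cup O(\zeta_*L).
\end{equation}
It clearly includes $Q$.
Conversely, let $g$ belong to this marginal but not to $O(\zeta_*L)$, so $g\circ\zeta\geq m\circ\pi$ for some $m\in M$.
All elements of $K(M)$ have the same image under $\zeta$, so $\ell(g\circ\zeta)\leq0$ for $\ell=p$ or for $\ell=\tilde p$.
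Since $\ell(m\circ\pi)=p(m)\geq0$, the gambles $g\circ\zeta$ and $m\circ\pi$ agree on the support of $\ell$.
On $\supp r$, the gamble $m$ is therefore constant, with value $g(0)$ if $\ell=p$ and $g(1)$ if $\ell=\tilde p$.
Both values are at least $\max_Am$, because $\pi$ maps each of $\zeta^{-1}(0)$ and $\zeta^{-1}(1)$ onto $A$.
Hence $m=\max_Am$ on $\supp r$.
As every column has a point over $\supp r$, we find that $g(j)\geq\max_Am$ for all $j\in J$.
Also, $g(*)\geq m$ on $X\setminus A$.
So $g\in W_J$, which proves the claim.

Now merge $1,\dots,n$ into a single outcome $1$.
This turns $W_J$ into $W_{\{0,1\}}$.
It turns $O(\zeta_*L)$ into the set of $g$ with $t\min\{g(0),g(1)\}+(1-t)g(*)>0$, which is included in $W_{\{0,1\}}$.
So the marginal of $Q$ is $W_{\{0,1\}}$.
By Lemma~\ref{lem:ignorance} and RI, $\KR(Q|J)$ then contains a probability that is concentrated on $[n]$.
By \eqref{eq:symmetric}, the permutations of $[n]$ preserve $Q$, so averaging shows that $\KR(Q|J)$ contains the uniform probability on $[n]$.

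By RI, this uniform probability equals $\zeta_*q$ for some $q\in\KR(M^L|\pi^{-1}(A))$.
Both $q$ and $\kappa$ give mass $1/n$ to each column, so they agree on all one-point columns, and $\|q-\kappa\|_1\leq2|A|/n$.
Thus $\pi_*q\in\KR(M|A)$ lies within $2|A|/n$ of $r$.
Letting $n\to\infty$ gives $r\in\KR(M|A)$.

Next, assume BR7, and let $\overline{P}_M(E)>0$.
With the notation of Lemma~\ref{lem:padding}, we infer from RI, \eqref{eq:seven} and the first part of the proof that
\[
\KR(M|E)=\pi_*\KR(M'|E')\supseteq\pi_*\bigl(\ML(M'|A)\cap\Sigma_{E'}\bigr)=\ML(M|E).\qedhere
\]
\end{proof}

We prove Theorem~\ref{thm:unique} independently of Theorem~\ref{thm:ceiling}, in a form that can be reused for Theorem~\ref{thm:subsystems}.

\begin{lemma}\label{lem:coin}
Let $\R$ satisfy \textup{RI} and \textup{FC}.
If $A$ has precise probability $t>0$, then $\KR(M|A)\subseteq\ML(M|A)$.
\end{lemma}

\begin{proof}
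Suppose that $q\in\KR(M|A)\setminus\ML(M|A)$.
By separation and an affine rescaling, there's a map $u\colon A\to(0,1)$ such that
\[
p(u|A)<\tfrac12<q(u)\quad\text{for all }p\in K(M).
\]
As $K(M)$ is compact, we may take the values of $u$ to be multiples of $1/n$, for some even $n$.
Let $Y\coloneqq X\times[n]\times\{0,1\}$, with projection $\pi$ onto $X$.
Let $A'\coloneqq\pi^{-1}(A)$, and
\[
G\coloneqq\{(x,j,i)\in A'\colon j\leq nu(x)\},\qquad
B\coloneqq G\cup(A\times[n]\times\{1\}).
\]
With $\nu$ the uniform probability on $[n]$, let $L$ be the set of probabilities on $Y$ that give $B$ probability $t/2$ and whose marginal on $X\times[n]$ is $p\otimes\nu$ for some $p\in K(M)$.
This set is compact and convex.
For $p\in K(M)$, the products $p\otimes\nu\otimes\delta_0$ and $p\otimes\nu\otimes\delta_1$ give $B$ the probabilities $t\,p(u|A)<t/2$ and $t$, so some mixture of them lies in $L$.
Hence $\pi_*L=K(M)$.
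By RI, $q=\pi_*q'$ for some $q'\in\KR(M^L|A')$, and FC tells us that $q'(B)=1/2$.

Let $H\subseteq A\times[n]$ contain exactly half of each row $\{x\}\times[n]$.
Then $H\times\{0,1\}$ also has precise probability $t/2$, so $q'(H\times\{0,1\})=1/2$ by FC.
Comparing two such sets that differ by one exchange within a row, we see that $q'(\{(x,j)\}\times\{0,1\})$ doesn't depend on $j$, and therefore equals $q(x)/n$.
But then $q(u)=q'(G)\leq q'(B)=1/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:equality}
Let $\R$ be invariant, and fix $0\leq s\leq t\leq1$ with $t>0$.
If $\KR(M|E)\subseteq\ML(M|E)$ for all classical $M$ and $E$ with $\underline{P}_M(E)=s$ and $\overline{P}_M(E)=t$, then equality holds for all of them.
\end{lemma}

\begin{proof}
Take such $M$ and $E$, some $p\in K(M)$ with $p(E)=t$, and a natural number $k\geq1$.
Let $r\coloneqq p(\cdot|E)$.
We construct two models with a common marginal.

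For the first, let $Y$ be the disjoint union of $X$ and a copy $\tilde E$ of $E$, and let $\pi\colon Y\to X$ identify $\tilde E$ with $E$.
Let $\tilde p$ be obtained from $p$ by moving its mass on $E$ to $\tilde E$, and let $L\coloneqq\conv(K(M)\cup\{\tilde p\})$.
Then $\pi_*L=K(M)$.
With $\tilde r$ the copy of $r$ on $\tilde E$, the assumption gives
\begin{equation}\label{eq:join}
\KR(M^L|E\cup\tilde E)\subseteq\ML(M^L|E\cup\tilde E)=\conv(\ML(M|E)\cup\{\tilde r\}).
\end{equation}

For the second, let $M_0$ be the marginal of $M$ on the partition generated by $E$.
Let $J\coloneqq\{a,0,1,\dots,k\}$, where $a$ is an extra symbol.
Regard $J\cup\{*\}$ as a refinement of that partition, with $J$ lying over $E$.
Let $L_k$ be the convex hull of
\[
s\delta_a+(1-s)\delta_*
\quad\text{and}\quad
t\delta_j+(1-t)\delta_*\quad(j=0,\dots,k).
\]
Its image on the partition is $K(M_0)$, so we can form the model $M_0^{L_k}$.
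If $s<t$, then by assumption all elements of $\KR(M_0^{L_k}|J)$ vanish at $a$, and we average over the permutations of $\{0,\dots,k\}$.
If $s=t$, we average over all permutations of $J$.
In both cases, we find an element of $\KR(M_0^{L_k}|J)$ that gives $[k]$ probability at least $k/(k+2)$.

Now map both spaces onto $\{0,1,*\}$.
On $Y$, send $E$ to $0$, $\tilde E$ to $1$ and the rest to $*$.
On $J\cup\{*\}$, send $a$ and $0$ to $0$, $[k]$ to $1$ and $*$ to $*$.
Then $L$ and $L_k$ have the same image
\[
\Lambda\coloneqq\conv\{(s,0,1-s),(t,0,1-t),(0,t,1-t)\}.
\]
By the definition in Lemma~\ref{lem:lift}, $M^L$ and $M_0^{L_k}$ both have the marginal
\[
\bigl\{g\colon\min\{g(0),g(1)\}\,\ind_E+g(*)\,\ind_{X\setminus E}\in M\bigr\}\cup O(\Lambda).
\]
Applying RI twice, we obtain some $q\in\KR(M^L|E\cup\tilde E)$ with $\lambda\coloneqq q(\tilde E)\geq k/(k+2)$.
By \eqref{eq:join}, the element $\pi_*q$ of $\KR(M|E)$ is a mixture in which $r$ has weight $\lambda$.
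Letting $k\to\infty$ gives $r\in\KR(M|E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Lemmas~\ref{lem:coin} and~\ref{lem:equality}, the latter with $s=t$, prove the statement for events of precise probability.
For any $E$ with $\overline{P}_M(E)>0$, use the notation of Lemma~\ref{lem:padding}.
Then $\KR(M'|A)=\ML(M'|A)$, and this set meets $\Sigma_{E'}$.
By RI and \eqref{eq:eight},
\[
\KR(M|E)=\pi_*\KR(M'|E')\subseteq\pi_*\bigl(\ML(M'|A)\cap\Sigma_{E'}\bigr)=\ML(M|E).
\]
A second application of Lemma~\ref{lem:equality} turns these inclusions into equalities.
\end{proof}

\subsection{For Section~\ref{sec:null}}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By RI, we may merge the complement of the null event $E$ into one outcome $*$.
The resulting model has credal set $\{\delta_*\}$, and therefore has the form
\[
M_C\coloneqq\{g\colon g(*)>0\}\cup\{g\colon g(*)=0\text{ and }g|_E\in C\},
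\]
where $C\subseteq\reals^E$ is a convex cone that includes the non-negative orthant.
Conversely, each such cone, including $\reals^E$ itself, gives a model.
Write $F(C)\coloneqq\KR(M_C|E)$.
For non-empty $B\subseteq E$, let $C|_B$ consist of the gambles on $B$ whose extension by zero lies in $C$.
Merging $E\setminus B$ with $*$ turns $M_C$ into $M_{C|_B}$.
So RI and \eqref{eq:eight} give:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $\pi\colon E'\to E$ is a surjection and $C=\{h\colon h\circ\pi\in C'\}$ is the marginal of $C'$, then $F(C)=\pi_*F(C')$;
\item if $F(C)$ meets $\Sigma_B$, then $F(C|_B)\subseteq F(C)$.
\end{enumerate}
For $N\subseteq E$, let $C_N\coloneqq\{h\in\reals^E\colon h\geq0\text{ on }N\}$.

\emph{Step 1: the cones $C_N$.}
By Lemma~\ref{lem:ignorance}, $F(C_N)=\Sigma_E$ when $N=E$ (the orthant) and when $N=\emptyset$ (the whole space).
Let $H\coloneqq\{h\in\reals^2\colon h(1)\geq0\}$, and define
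\[
c\coloneqq\max\{q(2)\colon q\in F(H)\}.
\]
The marginal of $C_{\{1,2\}}\subseteq\reals^3$ on the partition $\{1,3\},\{2\}$ is the orthant, so $\delta_2\in F(C_{\{1,2\}})$ by (a).
Its marginal on the partition $\{1,2\},\{3\}$ is $H$, so $\delta_1\in F(H)$.
Hence $F(H)=\{q\colon q(2)\leq c\}$.

Now let $\emptyset\neq N\subsetneq E$.
The marginal of $C_N$ on the partition $N,E\setminus N$ is $H$, so the values of $q(E\setminus N)$ for $q\in F(C_N)$ make up the interval $[0,c]$.
By averaging, $F(C_N)$ contains $(1-\alpha)r+\alpha r'$ for all $\alpha\in[0,c]$, where $r$ and $r'$ are uniform on $N$ and $E\setminus N$.
Apply this to $C_{\pi^{-1}(N)}$ for a surjection $\pi\colon E'\to E$, and use (a).
This shows that $r$ and $r'$ may be any probabilities on $N$ and $E\setminus N$ with positive rational masses.
Since $F(C_N)$ is closed,
\begin{equation}\label{eq:propositional}
F(C_N)=\{q\in\Sigma_E\colon q(E\setminus N)\leq c\}.
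\end{equation}
This formula also holds for $N=E$.

\emph{Step 2: an outcome that is null but not ruled out.}
Let $D\coloneqq\{h\in\reals^2\colon h(1)>0\text{ or }h\geq0\}$.
We show that $\delta_2\in F(D)$.
Consider the convex cone
\[
D'\coloneqq\{h\in\reals^3\colon\min\{h(1),h(2)\}>0\text{ or }h\geq0\}.
\]
Its marginal on the partition $\{1\},\{2,3\}$ is the orthant, so $F(D')$ meets $\Sigma_{\{2,3\}}$.
The cone $D'|_{\{2,3\}}$ is the orthant as well, so $\delta_3\in F(D')$ by (b).
Since the marginal of $D'$ on the partition $\{1,2\},\{3\}$ is $D$, the claim follows from (a).

\emph{Step 3: arbitrary cones.}
Given $C$, let $N\coloneqq\{x\in E\colon-\ind_{\{x\}}\notin C\}$, so $C_N\subseteq C$.
If $N=\emptyset$, then $C=\reals^E$ and $F(C)=\Sigma_E$, as required.
So assume that $N\neq\emptyset$.
By \eqref{eq:propositional}, we need to show that $F(C)=F(C_N)$.
First observe that
\begin{equation}\label{eq:core}
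m\in C\text{ and }m\leq0\text{ on }N\ \Rightarrow\ m=0\text{ on }N.
\end{equation}
Indeed, for $x\in N$ we then have $m(x)\ind_{\{x\}}\in m+C_N\subseteq C$, which excludes $m(x)<0$.
In particular, $\max_Nm\geq0$ for all $m\in C$.

If $N\neq E$, it follows that the marginal of $C$ on the partition $N,E\setminus N$ is $H$, and so $F(C)\subseteq F(C_N)$.
If $N=E$, this inclusion is trivial.

For the converse inclusion, take a disjoint copy $\tilde E$ of $E$, and write gambles on $E\cup\tilde E$ as pairs.
Let
\[
C'\coloneqq\{(h,\tilde h)\colon\text{for some }m\in C,\ h\geq m\text{ and }\tilde h\geq m\text{ on }N\}
\cup\{(h,\tilde h)\colon h\in\Int C\}.
\]
All pairs in the first set have $h\in C$, and $C+\Int C\subseteq\Int C$.
So $C'$ is a convex cone that includes the orthant, and identifying $\tilde E$ with $E$ gives the marginal $C$.

The constant pairs $(\alpha,\beta)$ in the first set are those with $\alpha,\beta\geq0$, because $\max_Nm\geq0$ for $m\in C$.
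The constant pairs in the second set are those with $\alpha>0$, because $C\neq\reals^E$.
The marginal of $C'$ on the partition $E,\tilde E$ is therefore $D$, and Step~2 shows that $F(C')$ meets $\Sigma_{\tilde E}$.
Finally, $0\notin\Int C$ and \eqref{eq:core} imply that $C'|_{\tilde E}$ is the copy of $C_N$.
By (b), $F(C')$ includes the copy of $F(C_N)$, and by (a), $F(C_N)\subseteq F(C)$.

The constant $c$ is unique because it can be read off from $F(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantumnull}]
Let $c$ be the constant that Theorem~\ref{thm:null} provides for the restriction of $\R$ to classical systems.
By Lemma~\ref{lem:reduction}, it's enough to prove that $c=1$.

Let $\psi_0,\psi_1,\psi_2$ be an orthonormal basis for $\complexes^3$.
Let $d$ project onto the span of $\psi_0$ and $\psi_1$, and $e$ onto the span of $\psi_1$ and $\psi_2$.
Then
\[
M\coloneqq\{u\colon\langle\psi_0|u|\psi_0\rangle>0\}\cup\{u\colon dud\geq0\}
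\]
is a model whose credal set contains only the pure state $\psi_0$, so $e$ is null.
Let $f_\theta$ project onto the span of $\sin\theta\,\psi_1+\cos\theta\,\psi_2$.
For a rank-one projection $f\leq e$, we have $-f\in M$ if and only if $dfd=0$, that is, if and only if $f=f_0$.

The projections $f_\theta$, $e-f_\theta$ and $1-e$ define a refinement from a classical system with three outcomes.
For $\theta=0$, the marginal of $M$ rules out the first outcome but not the second.
For $0<\theta<\pi/2$, it rules out neither.
So RI and Theorem~\ref{thm:null} give
\[
\overline{P}_{\R(M|e)}(f_0)=c
\quad\text{and}\quad
\overline{P}_{\R(M|e)}(f_\theta)=1\text{ for }0<\theta<\pi/2.
\]
An upper prevision is continuous, so $c=1$.
\end{proof}

\subsection{For Section~\ref{sec:classification}}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
The elements of $T(M|e)\subseteq\Sigma_e$ are non-negative on $\U_{\geq0}+I_e$.
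So in the second case, $\R(M|e)$ is a convex cone between $O(T(M|e))$ and its closure, and hence a model with credal set $T(M|e)$.
BR3 and BR4 hold by construction.

For BR7 and BR8, take events $e$ and $e'$, and let $f\coloneqq e\sqcap e'$.
Since $I_e\subseteq\R(M|e)$,
\[
Q\coloneqq\R(M|e)+I_{e'}=\R(M|e)+I_f.
\]
If $Q=\U$, there's nothing to prove.
Otherwise $f\neq0$, and we show that $Q=\R(M|f)$.
If $M+I_e\neq\U$, then $Q=M+I_f=\R(M|f)$.
If $M+I_e=\U$, then also $M+I_f=\U$, and
\[
Q=(\U_{\geq0}+I_f)\cup\bigl(O(T(M|e))+I_f\bigr).
\]
By \eqref{eq:expansion} and nestedness, $K(Q)=T(M|e)\cap\Sigma_f=T(M|f)$.
The set $O(T(M|e))+I_f$ is open, convex and dense in $Q$, so it equals $\Int Q=O(T(M|f))$.
Again, $Q=\R(M|f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
We first check nestedness.
Let $0\neq f\leq e$ and $t\coloneqq\overline{P}_M(e)>0$.
If $\ML(M|e)$ meets $\Sigma_f$, then $\rho(f)=\rho(e)=t$ for some $\rho\in K(M)$, so $\overline{P}_M(f)=t$.
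The maximisers for $f$ are then exactly the maximisers $\rho$ for $e$ with $\rho(e-f)=0$.
For those, $\rho(eue)=\rho(fuf)$ for all $u$, by the Cauchy--Schwarz inequality.
Hence $\ML(M|f)=\ML(M|e)\cap\Sigma_f$.

On null events, nestedness is trivial for $c=1$.
For $c<1$ and $\emptyset\neq B\subseteq E$, the set $\Gamma_c(M|E)$ meets $\Sigma_B$ only if $B$ meets $N(M,E)$.
In that case $N(M,B)=N(M,E)\cap B$, and so $\Gamma_c(M|B)=\Gamma_c(M|E)\cap\Sigma_B$.

By Proposition~\ref{prop:construction}, $\R_c$ is an AGM rule.
By that proposition and \eqref{eq:expansion}, its credal sets are given by $\ML$ on all non-null events, so FC holds.
Both $\ML(M|e)$ and $\Sigma_e$ commute with marginalisation.
So does $\Gamma_c$: the marginal of $M'$ along $\pi$ rules out $x$ if and only if $M'$ rules out all elements of $\pi^{-1}(x)$, and therefore $\pi$ maps $N(M',\pi^{-1}(E))$ onto $N(M,E)$.
This proves RI.

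The uniqueness statement in (i) follows from Theorems~\ref{thm:unique} and~\ref{thm:null}, and that in (ii) from Theorems~\ref{thm:unique} and~\ref{thm:quantumnull}.
Statement (iii) follows from Theorems~\ref{thm:ceiling} and~\ref{thm:quantumnull}.
\end{proof}

\subsection{For Section~\ref{sec:quantum}}
Let $\tau$ denote the normalised trace on any matrix algebra.
A \emph{weighted set} is a finite set $X$ together with a probability $\mu$ that has positive rational masses.
A \emph{realisation} of it is a refinement $\phi\colon\complexes^X\to\Mat_n$ with $\tau\circ\phi=\mu$; one exists for any common denominator $n$ of the masses.
With $e_x\coloneqq\phi(\ind_{\{x\}})$, define the positive unital map
\[
\eta\colon\Mat_n\to\complexes^X,\qquad\eta(u)(x)\coloneqq\Tr(e_xu)/\Tr e_x.
\]
Then $\eta\circ\phi$ is the identity.
For any model $M$ on $X$, the set $\hat M\coloneqq\{u\in\U\colon\eta(u)\in M\}$ is therefore a quantum model with marginal $M$, and its credal set is $K(M)\circ\eta$.

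\begin{lemma}\label{lem:weights}
Let $\R$ be an invariant rule on the quantum systems.
Let $\phi$ realise $(X,\mu)$, let $M'$ be a quantum model with marginal $M$, and let $\emptyset\neq E\subseteq X$.
Then the set
\[
K^\mu(M|E)\coloneqq\KR(M'|\phi(\ind_E))\circ\phi
\]
depends only on $\mu$, $M$ and $E$.
\end{lemma}

\begin{proof}
First fix $\phi$, and choose an orthonormal basis in which all $e_x$ are diagonal.
Let $G$ be the finite group of signed permutation matrices that commute with all $e_x$.
The average of $vuv^*$ over $v\in G$ is $\phi(\eta(u))$: the signs remove the off-diagonal entries, and the permutations equalise the diagonal within each block.
On $\Mat_n\otimes\Mat_{|G|}$, consider the model consisting of the options $w$ with $(\mathrm{id}\otimes\tau)(w)\in M'$, and the two refinements
\[
u\mapsto u\otimes1
\quad\text{and}\quad
u\mapsto\sum_{v\in G}vuv^*\otimes|v\rangle\langle v|.
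\]
The corresponding marginals are $M'$ and $\hat M$, and the two refinements agree on the image of $\phi$.
Applying RI to both, we find that replacing $M'$ by $\hat M$ doesn't change the set in the statement.
So this set doesn't depend on the choice of $M'$.

By RI, it's also unchanged when we conjugate $\phi$ and $M'$ by a unitary, or replace them by $\phi\otimes1$ and the inverse image of $M'$ under $\mathrm{id}\otimes\tau$.
Realisations of $(X,\mu)$ in $\Mat_n$ and $\Mat_m$ become unitarily equivalent after enlarging both to $\Mat_{nm}$ in this way, because the projection for $x$ then has rank $nm\,\mu(x)$ in both.
So the set doesn't depend on $\phi$ either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsystems}]
The sets $K^\mu(M|E)$ are non-empty compact convex subsets of $\Sigma_E$, and they have three further properties.

First, they satisfy RI for all weight-preserving surjections, since a realisation of the finer weighted set restricts to a realisation of the coarser one.

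Second, they satisfy \eqref{eq:eight}.
Indeed, if $B\subseteq E$ and $K^\mu(M|E)$ meets $\Sigma_B$, then $\KR(M'|\phi(\ind_E))$ meets $\Sigma_{\phi(\ind_B)}$, and we can apply BR8.

Third, they satisfy FC.
Given $B\subseteq A$ as in FC, marginalise to the partition they generate, with the induced weights.
The marginal model has a singleton credal set, and so does the quantum model $\hat M$ built from it.
The assumed L\"uders rule then gives $B$ probability $1/2$.

The classical proof of Theorem~\ref{thm:unique} uses only these properties of the revised credal sets.
It therefore applies to $K^\mu$, provided we give its auxiliary sets weights that are preserved by all the surjections and permutations involved.
In Lemmas~\ref{lem:padding} and~\ref{lem:coin}, take the product of $\mu$ with uniform weights on the additional factors.
In Lemma~\ref{lem:equality}, whose assumption now ranges over all weights, divide the weight of each $x\in E$ between $x$ and its copy in the ratio $2:k$.
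Give each of the $k+2$ elements of $J$ the weight $\mu(E)/(k+2)$, and give $*$ the weight $1-\mu(E)$.
All permutations of $J$ then preserve the weights, and the two maps onto $\{0,1,*\}$ induce the same weights there.
The weights on $X$ don't depend on $k$, so the limit $k\to\infty$ is taken inside the fixed closed set $K^\mu(M|E)$.
We conclude that $K^\mu(M|E)=\ML(M|E)$ whenever $\overline{P}_M(E)>0$.

Finally, take a quantum model $M$, a non-null event $e$ and an option $u$.
Construct $\phi$, $M_0$, $E$ and $g$ as in the proof of Lemma~\ref{lem:reduction}, and let $\mu\coloneqq\tau\circ\phi$.
Then
\[
\KR(M|e)\circ\phi=K^\mu(M_0|E)=\ML(M_0|E)=\ML(M|e)\circ\phi.
\]
So $\rho(u)=\rho(\phi(g))$ has the same minimum over $\KR(M|e)$ as over $\ML(M|e)$.
Since $u$ is arbitrary, these two compact convex sets coincide.
\end{proof}

\end{document}
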